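# How Many Examples per Component? Sharp Bounds for Mixture Proportion Estimation under Linear Independence on Finite Alphabets

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the proportions of a mixture of $c$ unknown, linearly independent distributions on $k$ symbols can be estimated from $n$ examples of the mixture and $m$ examples of each component. Independence is measured by an $\ell_1$ margin $\gamma$. For $k\ge 2c$, $\gamma\le 1/16$, $m\le n$ and $cm\le\max(n,k)$, the minimax $\ell_1$ error is, up to universal constants,

$$\min\Big\{1,\ \frac1\gamma\sqrt{\frac cm}+\frac{\sqrt k}{\gamma^2m}+\frac{k}{\gamma^2m\sqrt n}\Big\}.$$

Thus the number of components never multiplies the alphabet size, even through a logarithm. The lower bound holds for all estimators. It is attained in polynomial time, without knowledge of $\gamma$, by a reweighted and debiased version of the quadratic program of Yu et al. We also show that their original program, with any fixed characteristic kernel and already for two components, needs $m$ to grow linearly in $k$. The optimal growth is $\sqrt k$ when mixture data are plentiful.

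## 1. Introduction

Mixture proportion estimation (MPE) asks for the weights with which several distributions enter a mixture. These weights are the class priors in semi-supervised learning and the inverse flip rates in learning with label noise. In both problems the mixture is cheap to sample, whereas an example of a specified component needs a trusted label. The number of examples per component is therefore the main cost.

Yu et al. [1] considered MPE with samples from the mixture and from all components. They showed that linear independence identifies the proportions, and estimated them by minimizing a maximum mean discrepancy (MMD). Their method is called MPEIA. Their main theorem bounds the excess squared MMD by $O(\min(n,m)^{-1/4})$ for fixed $c$, whatever the distributions are. They take this as evidence that small component samples suffice.

That theorem concerns the discrepancy rather than the proportions. Kernel bounds for the proportions themselves [7, 11] involve an eigenvalue of a Gram matrix. When this eigenvalue is small, they do not tell us whether the problem is hard or the kernel is poor. To find the limit of the approach, we measure independence on the distributions themselves and allow every estimator.

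We obtain three results on an alphabet of size $k$.

1. We prove a lower bound in all five parameters $c,k,\gamma,n,m$ (Theorem 1).
2. We attain it up to universal constants when $m\le n$ and $cm\le\max(n,k)$ (Theorem 2). This covers every case in which the mixture sample is at least as large as all component samples together, the situation that motivates [1].
3. We show that no fixed kernel lets MPEIA attain it (Theorem 3).

For example, in the range of these theorems and with $n\ge\max(k,cm)$, a small error $\varepsilon$ requires, and is achieved with,

$$m\asymp\frac{c}{\gamma^2\varepsilon^2}+\frac{\sqrt k}{\gamma^2\varepsilon}$$

examples per component. The main difficulty is to keep $c$ out of the second term. The samples are too small to learn any component, and $c^2$ noisy inner products must be controlled at once. Linear independence makes this possible through the little Grothendieck inequality.

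## 2. Related Work

### 2.1. Mixture proportion and class ratio estimation

If one component is never sampled, MPE needs a condition such as irreducibility [5, 18]. If all are sampled, the problem is also called class ratio estimation or label shift quantification. Upper bounds were given by Iyer et al. [11] and Lipton et al. [15], and improved by Dussap et al. [7]. They depend on the conditioning of a chosen kernel or classifier. Vaz et al. [20] proved a lower bound of parametric order, which does not show the cost of a large alphabet.

Our margin is the independence coefficient of Kleinberg and Sandler [12]. Bing et al. [4] use a similar condition number to estimate topic proportions when the components are known or accurately estimated. Our guarantee remains informative when $m\ll k$, where accurate estimation of the components is impossible.

### 2.2. Testing on large alphabets

The closest results concern likelihood-free hypothesis testing [8, 10, 13]. There $c=2$ and the mixture equals one of the components. For $c=2$ and constant accuracy, our threshold $m\asymp\gamma^{-2}\max(\sqrt k,k/\sqrt n)$ agrees with those known for that problem and for closeness testing with unequal samples [3].

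Gerber et al. [9] test whether the proportion of one of two components is zero or at least $\delta$, assuming bounded densities. Their upper bound has terms analogous to our first two, but their lower bound does not match it in $\delta$. Aliakbarpour et al. [2] test whether a distribution is a mixture of components that may be available only through samples. None of these works gives the minimax error of the proportions or its dependence on $c$.

We borrow several techniques. Down-weighting symbols seen in a pilot sample is the flattening idea of Diakonikolas and Kane [6]. Hiding informative symbols among heavy ones is standard in testing lower bounds [6, 19]. Analyzing all stationary points of a bias-corrected, nonconvex quadratic follows Loh and Wainwright [16].

## 3. MPE with an Independence Margin

Let $P_1,\dots,P_c$, with $c\ge2$, be distributions on a set of $k$ symbols. Let $A$ be the $k\times c$ matrix with these columns. The mixture is

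$$P=\sum_{i=1}^c\lambda_iP_i=A\lambda,$$

where $\lambda$ lies in the probability simplex $\Delta$. We observe $n$ examples from $P$ and $m$ from each $P_i$, all independent. Our $m$ is the $n_0$ of [1]. The symbols $\lesssim,\gtrsim,\asymp$ hide universal positive constants, and $\delta_x$ is the point mass at $x$.

### 3.1. The margin assumption

**Definition 1.** *The components have margin $\gamma\in(0,1]$ if $\|Av\|_1\ge\gamma\|v\|_1$ for all $v\in\mathbb R^c$.*

By compactness, the linear independence assumption of [1] holds exactly when the components have some positive margin. We use two properties of the margin.

**Proposition 1.** *(i) Two distinct distributions have margin $\|P_1-P_2\|_1/4$.*

*(ii) Suppose the components have margin $\gamma$, and positive weights $\bar w_x$ satisfy $\sum_x1/\bar w_x\le2$. Then there are $d_1,\dots,d_c>0$ such that*

$$\sum_id_i\le\frac{\pi}{\gamma^2},\qquad \sum_i\frac{v_i^2}{d_i}\le\sum_x\bar w_x(Av)_x^2\quad\text{for all }v\in\mathbb R^c.$$

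*Proof.* (i) Let $f=v_1P_1+v_2P_2$. Then $|v_1+v_2|\le\|f\|_1$ and $v_1(P_1-P_2)=f-(v_1+v_2)P_2$. Hence $|v_1|\,\|P_1-P_2\|_1\le2\|f\|_1$. Add the same bound for $v_2$.

(ii) Let $G=A^\top\mathrm{diag}(\bar w)A$. Cauchy–Schwarz gives $v^\top Gv\ge\gamma^2\|v\|_1^2/2$. For every $s\in\{\pm1\}^c$, it follows that

$$s^\top G^{-1}s=\max_{v\ne0}\frac{(s^\top v)^2}{v^\top Gv}\le\frac2{\gamma^2}.$$

Semidefinite duality and the little Grothendieck inequality, in the form given by Nesterov [17], state that for every $H\succeq0$,

$$\min_{\mathrm{diag}(d)\succeq H}\sum_id_i=\max_{X\succeq0,\ X_{ii}=1}\mathrm{tr}(HX)\le\frac\pi2\max_{s\in\{\pm1\}^c}s^\top Hs.$$

Take $H=G^{-1}$ and invert the inequality $\mathrm{diag}(d)\succeq G^{-1}$. □

Part (ii) lets us replace a maximum of errors over components by an average with weights $d_i$. The bound on the total weight does not depend on $c$. These weights appear only in the analysis.

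### 3.2. MPE model

We change the program of [1] in two ways. The kernel is learned from a pilot sample, and the squared residual is replaced by a product of residuals that use independent component samples.

**Splitting.** From each component sample take three disjoint subsamples, and from the mixture sample take two. Their sizes are independent, with laws $\mathrm{Poi}(m/6)$ and $\mathrm{Poi}(n/6)$ respectively. If the data do not suffice, output the uniform vector.

Let $S_i(x)$ count the symbol $x$ in the first subsample of component $i$, and let $S_0(x)$ do so for the mixture. Let $\hat A$ and $\hat A'$ be the $k\times c$ count matrices of the other component subsamples, multiplied by $6/m$. Let $\hat P$ be the count vector of the second mixture subsample, multiplied by $6/n$.

**Weights.** Set

$$w_x=\frac{k}{1+\theta_0S_0(x)+\theta_1\sum_{i=1}^cS_i(x)},\qquad\theta_0=\frac k{\max(n,k)},\qquad\theta_1=\frac k{\max(cm,k)}.$$

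**Program.** Define

$$F(\lambda')=\sum_xw_x\,(\hat A'\lambda'-\hat P)_x\,(\hat A\lambda'-\hat P)_x .$$

Output any $\hat\lambda\in\Delta$ that is approximately stationary:

$$\nabla F(\hat\lambda)^\top(\hat\lambda-\lambda')\le1/m\quad\text{for all }\lambda'\in\Delta.\tag{1}$$

Although $F$ need not be convex, Frank–Wolfe steps find such a point in polynomial time (cf. [14]). Indeed, $\hat P$ and the columns of $\hat A,\hat A'$ have mass at most 6. So $|F|\le144k$ on $\Delta$, and the second derivative along any segment of $\Delta$, parametrized by $[0,1]$, is at most $288k$.

If (1) fails, it fails at a vertex $\lambda'$. Moving a fraction $1/(288km)$ of the way to that vertex lowers $F$ by at least $1/(576km^2)$. Hence $O(k^2m^2)$ steps suffice.

### 3.3. Theoretical analysis

The *error* of an estimator on an instance is $(\mathbb E\|\hat\lambda-\lambda\|_1^2)^{1/2}$. Put

$$\alpha=\max\Big(1,\frac kn\Big),\qquad\rho^2=\frac c{\gamma^2m}+\frac{k\alpha}{\gamma^4m^2}.$$

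**Theorem 1 (lower bound).** *Let $k\ge2c$, $\gamma\le1/16$ and $m\le n$. Every estimator, possibly randomized, has error $\gtrsim\min(1,\rho)$ on some instance with margin $\gamma$.*

**Theorem 2 (upper bound).** *Let $m\le n$ and $cm\le\max(n,k)$. On every instance with margin $\gamma$, the estimator of Section 3.2 has error $\lesssim\min(1,\rho)$.*

Both proofs are in the supplementary material below. Together they give the rate in the abstract.

We next consider MPEIA itself. For a kernel with feature map $\psi$, it minimizes $\|\hat\mu_P-\sum_i\lambda_i'\hat\mu_i\|^2$ over $\lambda'\in\Delta$. Here $\hat\mu_P$ and $\hat\mu_i$ are the sample averages of $\psi$.

**Theorem 3 (fixed kernels).** *Let $c=2$, $k\ge4$, $\gamma\le1/16$ and $m\le n$. Fix any characteristic kernel, which may depend on $k,\gamma,n,m$ but not on the data. On some instance with margin $\gamma$, MPEIA has error*

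$$\gtrsim\min\Big(1,\frac k{\gamma^2m}\Big).$$

*Proof.* Scale $\psi$ so that its range has diameter 1, attained at symbols $x_1,x_2$. Let $P_1$ spread mass $1/2$ uniformly and put an additional $1/4$ on each of $x_1,x_2$.

Form $\lfloor k/2\rfloor$ disjoint pairs of symbols. Let $\sigma$ equal $\pm(1,-1)$ on each pair and zero on any remaining symbol. Averaging over independent signs shows that some $\sigma$ has $\|\sum_x\sigma_x\psi(x)\|^2\le k/2$. Set $P_2=P_1+6\gamma\sigma/k$.

This is a distribution with $\|P_1-P_2\|_1\ge4\gamma$, so Proposition 1(i) gives margin $\gamma$. The population kernel means satisfy $\|\mu_1-\mu_2\|^2\le18\gamma^2/k$.

Take $\lambda=(1,0)$ and write the output as $(1-e,e)$. Let

$$U=\langle\hat\mu_1-\hat\mu_P,\hat\mu_1-\hat\mu_2\rangle,\qquad V=\|\hat\mu_1-\hat\mu_2\|^2 .$$

Optimality gives $U\le eV$ when $e<1$. So $U\le e(V+|U|)$ in all cases.

By independence, $\mathbb EU=\mathbb E\|\hat\mu_1-\mu_1\|^2$, and the atoms at $x_1,x_2$ make this at least $1/(16m)$. The norm of each centered sample mean has fourth moment at most $4/m^2$. Therefore $(\mathbb E(V+|U|)^2)^{1/2}\lesssim\gamma^2/k+1/m$. Cauchy–Schwarz now yields $(\mathbb Ee^2)^{1/2}\gtrsim1/(1+\gamma^2m/k)$. □

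**Remark 1.** Fix $c=2$ and $\gamma\le1/16$, and let $n\ge k$. Throughout the range $\sqrt k\ll m\le k/2$, the optimal error tends to zero, while the worst-case error of MPEIA stays bounded below. For one-hot encoded symbols, all Gaussian bandwidths give the same minimizers. In that case choosing the bandwidth from the data does not help either.

**Remark 2.** An infinite sample space contains alphabets of every size. By Theorem 1, the minimax error there is bounded below by a constant at all sample sizes, even with margin $1/16$. The distribution-free bound in [1, Theorem 3] therefore has no counterpart for the proportions, under any estimator.

## 4. Applications

### 4.1. Learning with label noise

Suppose the noisy label is independent of the features given the true label. Each noisy class is then a mixture of the clean classes, and its proportions are inverse flip rates [1]. Under its sample size conditions, Theorem 2 estimates each such vector with error $O(\rho)$. Here $n$ is the size of the noisy class and $m$ is the number of trusted examples per class. The same trusted examples serve all rows. Theorem 1 concerns a single mixture, and we do not claim that treating the rows separately is optimal.

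### 4.2. Semi-supervised learning

Suppose labeled and unlabeled data share their class-conditional distributions but have unrelated class priors. For discrete features, Theorems 1 and 2 give the minimax error of the unlabeled class prior in their common range.

The upper bound also extends to continuous features. Let the class densities on $[0,1]^d$ have margin $\gamma$ in $L^1$ and satisfy $|p_i(x)-p_i(y)|\le L\|x-y\|_\infty^\beta$, where $0<\beta\le1$. Partition the cube into $k=\lceil(2L/\gamma)^{1/\beta}\rceil^d$ equal cubic cells.

Averaging over cells changes each density by at most $\gamma/2$ in $L^1$. The binned components thus have margin $\gamma/2$, and binning leaves the proportions unchanged. Theorem 2 then applies with a number of cells that does not depend on the target accuracy.

## 5. Conclusion

For $k\ge2c$, $\gamma\le1/16$, $m\le n$ and $cm\le\max(n,k)$, we have found the minimax error of MPE under linear independence up to universal constants. The costs of many components and of a large alphabet add. Stationary points of a quadratic program attain the rate, whereas MMD minimization with a fixed kernel cannot. We have not determined the rate when $m>n$, or when the total component sample exceeds both $n$ and $k$.

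---

# Supplementary Material

## A. Proof of Theorem 1

We give one construction for each term of $\rho^2$.

### A.1. The cost of many components

In this construction the mixture is fixed, so its sample carries no information. Let $b=c-1$ and $g=4\gamma\le1/4$. On the symbols $0,1,\dots,b$, set $P(0)=1/2$ and $P(j)=1/(2b)$ for $j\ge1$. For $\sigma\in\{\pm1\}^b$ and $0<\varepsilon\le1$, define

$$\lambda_j=\frac{1+\varepsilon\sigma_j}{4b},\qquad P_j=P+g(\delta_j-P)\qquad(1\le j\le b),$$

$$\lambda_c=1-\sum_{j\le b}\lambda_j,\qquad P_c=P-\frac g{\lambda_c}U,\qquad U=\sum_{j\le b}\lambda_j(\delta_j-P).$$

We have $\lambda_c\ge1/2$ and $|U|\le P$ pointwise. Thus $P_c$ is a distribution with $P_c\ge P/2$, and $\sum_i\lambda_iP_i=P$.

**Margin.** Given $v\in\mathbb R^c$, put $u_0=v_c/\lambda_c$ and $u_j=v_j-u_0\lambda_j$ for $1\le j\le b$. With sums over $1\le j\le b$,

$$Av=u_0P+\sum_ju_jP_j=sP+g\sum_ju_j\delta_j,\qquad s=u_0+(1-g)\sum_ju_j .$$

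Therefore

$$\|Av\|_1=\frac{|s|}2+\sum_j\Big|\frac s{2b}+gu_j\Big|\ge\max\Big(\frac{|s|}2,\ g\sum_j|u_j|\Big).$$

It follows that

$$\|v\|_1\le|u_0|+\sum_j|u_j|\le|s|+2\sum_j|u_j|\le\frac4g\|Av\|_1,$$

so the components have margin $\gamma$.

**Indistinguishability.** Write $\|f\|_P^2=\sum_{x=0}^bf(x)^2/P(x)$. Then $\|U\|_P\le1$ and $\|\delta_j-P\|_P\le\sqrt{2b}$. Flipping $\sigma_j$ changes $\lambda_j$ and $\lambda_c$ by $\varepsilon/(2b)$. The only distribution that changes is $P_c$, and it moves in $\|\cdot\|_P$ by at most

$$g\,\frac{\varepsilon}{2b}\big(2\sqrt{2b}+4\big)\lesssim\frac{\gamma\varepsilon}{\sqrt c}.$$

Since $P_c\ge P/2$, the Kullback–Leibler divergence between the two laws of the data is $\lesssim m\gamma^2\varepsilon^2/c$. Take $\varepsilon$ to be a small constant times $\min(1,\sqrt{c/(\gamma^2m)})$. By Pinsker's inequality, the two laws are then within total variation distance $1/2$.

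We conclude with Assouad's argument. For uniformly random $\sigma$, any guess of $\sigma_j$ is wrong with probability at least $1/4$. Guess by the sign of $\hat\lambda_j-1/(4b)$. A wrong guess forces $|\hat\lambda_j-\lambda_j|\ge\varepsilon/(4b)$. Summing over $j$, some $\sigma$ has $\mathbb E\|\hat\lambda-\lambda\|_1\ge\varepsilon/16$.

### A.2. The cost of a large alphabet

We may assume $k\alpha>\gamma^2m$, since otherwise the first term of $\rho^2$ dominates.

Take $K=\lfloor k/4\rfloor\ge k/8$ blocks of two symbols each. Make $P_3,\dots,P_c$ point masses at distinct other symbols, with proportion zero. There is room for them because $k\ge2c$. They carry no information, and the whole family has margin $\gamma$ whenever $P_1,P_2$ do.

**Two priors.** Let $g=12\gamma\le3/4$ and $0<\varepsilon\le1/4$. Under prior $\pm$, set $\lambda_1=1/2\pm\varepsilon$ and $\lambda_2=1-\lambda_1$. Generate measures $p_1,p_2$ independently across blocks:

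- With probability $1/(40\alpha)$, the block is *masking*. Both measures give each of its symbols mass $\alpha/(2K)$.
- Otherwise draw a uniform sign $\sigma$. On the block, set
$$p_1=\frac{(1+g\lambda_2\sigma,\ 1-g\lambda_2\sigma)}{2K},\qquad p_2=\frac{(1-g\lambda_1\sigma,\ 1+g\lambda_1\sigma)}{2K}.$$

Let $p=\lambda_1p_1+\lambda_2p_2$, which equals $1/(2K)$ at each symbol of a non-masking block. If $J$ blocks are masking, all three measures have total mass $Z=1+(\alpha-1)J/K\ge1$. Divide them by $Z$ to obtain $P_1,P_2,P$. The proportions remain exactly $\lambda_1,\lambda_2$.

By Markov's inequality, $\alpha J\le K/2$ with probability at least $19/20$. On this event,

$$\|P_1-P_2\|_1=\frac{g(1-J/K)}Z\ge\frac g3=4\gamma,$$

and Proposition 1(i) gives margin $\gamma$.

**A Poisson experiment.** Suppose we observe independent Poisson counts with mean vectors $100mp_1$, $100mp_2$ and $100np$. Each block yields six counts. Define

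$$\nu=\frac{50}K(m,m,m,m,n,n),\qquad u_\pm=\frac{50mg}K(\lambda_2,-\lambda_2,-\lambda_1,\lambda_1,0,0),$$

where $u_\pm$ uses the proportions of prior $\pm$. A masking block has the product law $R=\mathrm{Poi}(\alpha\nu)$. Any other block has law

$$M_\pm=\tfrac12\mathrm{Poi}(\nu+u_\pm)+\tfrac12\mathrm{Poi}(\nu-u_\pm).$$

Let $[f,f']=\sum_{l=1}^6f_lf_l'/(\alpha\nu_l)$. Summing the Poisson series gives

$$\sum_{j\in\mathbb Z_{\ge0}^6}\frac{\mathrm{Poi}(f)(j)\,\mathrm{Poi}(f')(j)}{R(j)}=\exp\big([f-\alpha\nu,\ f'-\alpha\nu]\big).$$

Put $y=(1-\alpha)\nu$ and $h=50mg^2/(K\alpha)$. Direct calculation shows that

$$[y,u_\pm]=0,\qquad[u_+,u_+]=[u_-,u_-]=h(1+4\varepsilon^2),\qquad[u_+,u_-]=h(1-4\varepsilon^2).$$

Our assumption gives $h\lesssim1$. If $\alpha=1$, then $y=0$. Otherwise $\alpha=k/n$, and $m\le n$ gives $[y,y]\le100\alpha(2m+n)/K\le2400$. Hence

$$\sum_j\frac{(M_+(j)-M_-(j))^2}{R(j)}=2e^{[y,y]}\big(\cosh(h+4h\varepsilon^2)-\cosh(h-4h\varepsilon^2)\big)\lesssim h^2\varepsilon^2 .$$

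Under either prior, the law of a block is at least $R/(40\alpha)$ pointwise. The squared Hellinger distance between the two block laws is therefore $\lesssim\alpha h^2\varepsilon^2$. By subadditivity over independent blocks, the squared Hellinger distance for the whole experiment is

$$\lesssim K\alpha h^2\varepsilon^2\lesssim\frac{\gamma^4m^2\varepsilon^2}{k\alpha}.$$

Take $\varepsilon$ to be a small constant times $\min(1,\sqrt{k\alpha}/(\gamma^2m))$. The total variation distance is then at most $1/2$. So the two error probabilities of any test between the priors sum to at least $1/2$.

**Return to fixed sample sizes.** Given the instance and the three total counts, the observed symbols in random order are independent samples from $P_1,P_2,P$. Since $Z\ge1$, Chebyshev's inequality shows that the totals are at least $m,m,n$, except with probability at most $0.04$.

Suppose an estimator had $\mathbb E\|\hat\lambda-\lambda\|_1^2\le\varepsilon^2/20$ on all instances with margin $\gamma$. Run it on the first $m,m,n$ observations, supplying the known point masses for the other components, and compare $\hat\lambda_1$ with $1/2$. Under each prior this test errs with probability at most $0.05+0.04+0.05$. This contradicts the preceding paragraph.

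The worst-case error is thus $\gtrsim\varepsilon$. Together with A.1, this proves Theorem 1. □

## B. Proof of Theorem 2

We may assume $\rho\le1$. By Chebyshev's inequality, the splitting step fails with probability at most $3c/m\le3\rho^2$. This contributes $O(\rho^2)$ to the squared error.

We may therefore extend the samples to infinite sequences and work with untruncated Poisson sizes. All counts are then independent across symbols and subsamples.

Put $\eta=c/m+k/m^2$. We will repeatedly use

$$\eta\le\gamma^2\rho^2,\qquad\frac{k\alpha}{\gamma^2m^2}\le\gamma^2\rho^2,\qquad\frac{c\alpha}m\le\gamma^2\rho^2.\tag{2}$$

Only the last inequality needs comment. It is immediate if $\alpha=1$. If $\alpha>1$, then $cm\le k$, so $c\alpha/m\le k\alpha/m^2$.

### B.1. The weights

Let $\bar w_x=\mathbb Ew_x$. Define noise matrices $E,\tilde E$, with columns $E_i,\tilde E_i$, and a noise vector $r$ by

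$$E=\hat A-A,\qquad\tilde E_i(x)=\frac{w_x}{\bar w_x}\hat A'_{xi}-P_i(x),\qquad r=\hat A\lambda-\hat P .$$

All three are centered, and entries belonging to different symbols are independent. Moreover, $\tilde E$ is independent of $(E,r)$.

**Lemma 1.** *We have $\sum_x1/\bar w_x\le2$, and for all $x$ and $i$,*

$$\bar w_x\le k,\qquad\bar w_xP(x)\lesssim\alpha,\qquad\bar w_x\big(P_i(x)+1/m\big)\lesssim m\eta.\tag{3}$$

*For $N\in\{E,\tilde E\}$,*

$$\mathbb EN_i(x)^2\lesssim\frac{P_i(x)}m,\qquad\mathbb EN_i(x)^4\lesssim\frac{P_i(x)^2}{m^2}+\frac{P_i(x)}{m^3},\qquad\mathbb Er(x)^2\lesssim\frac{P(x)}m.\tag{4}$$

*Proof.* Write $w_x=k/(1+T_x)$ and $s_x=\mathbb ET_x$. Then

$$s_x=\frac{\theta_0n}6P(x)+\frac{\theta_1m}6\sum_iP_i(x),\qquad\sum_xs_x\le\frac k3 .$$

Jensen's inequality gives $\bar w_x\ge k/(1+s_x)$, which proves the first claim. We now drop the index $x$.

Since $\theta_0,\theta_1\le1$, we have $\mathbb Ee^{-T}\le e^{-(1-1/e)s}$. Hence $\Pr(T\le s/2)\le e^{-s/8}$, and

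$$\bar w\le\|w\|_{L^8}\lesssim\frac k{1+s}\le\bar w .$$

The formula for $s$ now gives $\bar wP\lesssim k/(\theta_0n)=\alpha$ and $\bar wP_i\lesssim k/(\theta_1m)=\max(c,k/m)$. With $w\le k$, this proves (3).

The bounds (4) for $E$ and $r$ follow from Poisson moments and $m\le n$. For $\tilde E$, let $\omega=w/\bar w$ and write

$$\tilde E_i=\omega(\hat A'_{xi}-P_i)+(\omega-1)P_i .$$

The first summand satisfies (4), because $\omega$ is independent of $\hat A'$ and $\|\omega\|_{L^8}\lesssim1$. For the second, it suffices to show $\|\omega-1\|_{L^4}\lesssim(mP_i)^{-1/2}$ when $P_i>0$. This is clear if $mP_i<1$.

If $mP_i\ge1$, then $s/\theta_1\ge mP_i/6\ge1/6$. The hypothesis $cm\le\max(n,k)$ gives $\theta_0\le\theta_1$. So every cumulant of $T/\theta_1$ lies in $[0,s/\theta_1]$, and $\|T-s\|_{L^8}\lesssim\sqrt{\theta_1s}$. Since $|w-k/(1+s)|=w|T-s|/(1+s)$, Hölder's inequality yields

$$\|\omega-1\|_{L^4}\le\frac2{\bar w}\Big\|w-\frac k{1+s}\Big\|_{L^4}\lesssim\sqrt{\frac{\theta_1}s}\lesssim(mP_i)^{-1/2}.\qquad\square$$

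### B.2. Deterministic geometry

From now on, let $\langle f,f'\rangle=\sum_x\bar w_xf(x)f'(x)$, with norm $\|\cdot\|$. Let $G_{ij}=\langle P_i,P_j\rangle$, and take $d_i$ from Proposition 1(ii). Let $\Pi$ be the orthogonal projection onto the span of the components, and put $b_x=\|\Pi\delta_x\|^2$. All these objects are deterministic. Taking the trace of $\Pi$ and using (3), we obtain

$$\sum_x\frac{b_x}{\bar w_x}=c,\qquad\sum_xb_xP(x)\lesssim c\alpha.\tag{5}$$

For a candidate $\lambda'\in\Delta$, write

$$v=\lambda'-\lambda,\qquad a_i=|v_i|,\qquad z=Av,\qquad t=\|z\| .$$

Then

$$\|a\|_1\le\frac{\sqrt2\,t}\gamma,\qquad\sum_i\frac{a_i^2}{d_i}\le t^2,\qquad0\le Aa\le|z|+2P.\tag{6}$$

The last inequality is pointwise. It holds because $v_i\ge-\lambda_i$ implies $a_i\le v_i+2\lambda_i$, and this is where the simplex constraint is used. By (2) and (6), we also have $\eta\|a\|_1^2\lesssim t^2$.

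Below, $\Xi$ denotes a nonnegative random variable that **does not depend on $\lambda'$** and satisfies $\mathbb E\Xi^2\lesssim1$. It may change from line to line.

**Lemma 2.** *Let $\tau_i,\tau_{ij}>0$ be deterministic. Suppose random variables $Y_i,Y_{ij}$ satisfy $\mathbb EY_i^4\lesssim\tau_i^2$ and $\mathbb EY_{ij}^4\lesssim\tau_{ij}^2$. Then, simultaneously for all $\lambda'\in\Delta$,*

$$\sum_ia_i|Y_i|\le\Xi\Big(\frac t\gamma\sum_ia_i\tau_i\Big)^{1/2},\qquad\sum_{i,j}a_ia_j|Y_{ij}|\le\Xi\,\frac t\gamma\Big(\sum_{i,j}a_ia_j\tau_{ij}\Big)^{1/2}.$$

*Proof.* Two applications of Cauchy–Schwarz, with (6), give

$$\sum_ia_i|Y_i|\le\Big(\sum_ia_i\tau_i\Big)^{1/2}\Big(\sum_ia_i\frac{Y_i^2}{\tau_i}\Big)^{1/2}\le\Big(\sum_ia_i\tau_i\Big)^{1/2}t^{1/2}\Big(\sum_id_i\frac{Y_i^4}{\tau_i^2}\Big)^{1/4}.$$

The last sum does not depend on $\lambda'$ and has mean $\lesssim\gamma^{-2}$.

For the second bound, argue in the same way over pairs. Use $\sum_{i,j}a_i^2a_j^2/(d_id_j)\le t^4$ and $\sum_{i,j}d_id_j\lesssim\gamma^{-4}$. □

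To check the moment conditions, we use the elementary inequality

$$\mathbb E\Big\|\sum_xX_x\Big\|^4\le3\Big(\sum_x\mathbb E\|X_x\|^2\Big)^2+\sum_x\mathbb E\|X_x\|^4\tag{7}$$

for independent centered elements of a Hilbert space.

### B.3. A uniform bound on the gradient

**Lemma 3.** *Simultaneously for all $\lambda'\in\Delta$,*

$$\nabla F(\lambda')^\top v\ge2t^2-\Xi\rho\,t(t+\gamma).$$

*Proof.* The left side is the sum of

$$\Phi=\sum_xw_x(\hat A'v)_x(\hat A\lambda'-\hat P)_x$$

and the same expression with $\hat A$ and $\hat A'$ exchanged. The two have the same law as functions of $\lambda'$, so it suffices to treat $\Phi$. We have

$$\Phi=\langle z+\tilde Ev,\ z+Ev+r\rangle=t^2+\langle z,r\rangle+\langle\tilde Ev,r\rangle+\langle\tilde Ev,Ev\rangle+\langle z,Ev\rangle+\langle z,\tilde Ev\rangle .$$

We bound each of the five error terms in absolute value by $\Xi\rho\,t(t+\gamma)$.

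**Step 1: the terms containing $r$.** Since $z$ lies in the span of the components, $|\langle z,r\rangle|\le t\|\Pi r\|$. By (4), (5) and (2),

$$\mathbb E\|\Pi r\|^2=\sum_xb_x\,\mathbb Er(x)^2\lesssim\frac{c\alpha}m\le\gamma^2\rho^2 .$$

Next, (6) gives $|\langle\tilde Ev,r\rangle|\le t\,(\sum_id_i\langle\tilde E_i,r\rangle^2)^{1/2}$. By independence, (3) and (4),

$$\mathbb E\sum_id_i\langle\tilde E_i,r\rangle^2\lesssim\sum_id_i\sum_x\frac{\bar w_x^2P(x)P_i(x)}{m^2}\lesssim\frac{k\alpha}{\gamma^2m^2}\le\gamma^2\rho^2 .$$

Both terms are thus at most $\Xi\rho\gamma t$.

**Step 2: the product of the two noise matrices.** Let $Y_{ij}=\langle\tilde E_i,E_j\rangle$. Its variance is $\lesssim\sum_x\bar w_x^2P_i(x)P_j(x)/m^2\le kG_{ij}/m^2$. By (7), (4) and (3), with the argument $x$ suppressed,

$$\mathbb EY_{ij}^4\lesssim\Big(\frac{kG_{ij}}{m^2}\Big)^2+\sum_x\frac{\bar w^4P_iP_j}{m^4}\Big(P_iP_j+\frac{P_i+P_j+1/m}m\Big)\lesssim\frac{k^2}{m^4}\big(G_{ij}^2+\eta G_{ij}\big).$$

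So Lemma 2 applies with $\tau_{ij}=(k/m^2)(G_{ij}+\eta)$. By (3), $\|P\|^2\lesssim\alpha$. With (6), this gives

$$\sum_{i,j}a_ia_j(G_{ij}+\eta)=\|Aa\|^2+\eta\|a\|_1^2\lesssim t^2+\alpha .$$

Hence, by (2),

$$|\langle\tilde Ev,Ev\rangle|\le\Xi\,\frac{\sqrt k}{\gamma m}\,t\,(t+\sqrt\alpha)\le\Xi\rho\,t(t+\gamma).$$

It remains to bound $\langle z,Nv\rangle$ for $N\in\{E,\tilde E\}$. We split the alphabet using the deterministic set

$$B=\{x:b_x>L\},\qquad L=c\alpha^2/\gamma^2 .$$

**Step 3: symbols outside $B$.** Let $Y_i=\|\Pi(\mathbf 1_{B^c}N_i)\|$, so that $|\langle z,\mathbf 1_{B^c}Nv\rangle|\le t\sum_ia_iY_i$. Put $q_i=\sum_{x\notin B}b_xP_i(x)/m$. By (7) and (4),

$$\mathbb EY_i^4\lesssim q_i^2+q_iL/m^2 .$$

So Lemma 2 applies with $\tau_i=q_i+L/m^2$. Cauchy–Schwarz and (5) give

$$\sum_{x\notin B}b_x|z(x)|\le t\Big(\sum_{x\notin B}\frac{b_x^2}{\bar w_x}\Big)^{1/2}\le t\sqrt{Lc}=\frac{c\alpha t}\gamma .$$

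Also, $L/m^2\le(c\alpha/m)^2/\gamma^2\le\gamma^2\rho^2$. Combining these with (5), (6) and (2),

$$\sum_ia_i\tau_i=\frac1m\sum_{x\notin B}b_x(Aa)_x+\frac L{m^2}\|a\|_1\lesssim\gamma^2\rho^2\Big(1+\frac t\gamma\Big).$$

Therefore

$$|\langle z,\mathbf 1_{B^c}Nv\rangle|\le\Xi\,t\gamma\rho\Big(\frac t\gamma\Big(1+\frac t\gamma\Big)\Big)^{1/2}\le\Xi\rho\,t(t+\gamma).$$

**Step 4: symbols in $B$.** The mixture has small norm on $B$. Indeed, (3) and (5) give

$$\|\mathbf 1_BP\|^2\lesssim\alpha^2\sum_{x\in B}\frac1{\bar w_x}\le\frac{\alpha^2c}L=\gamma^2 .$$

Let $G^B_{ij}=\langle P_j,\mathbf 1_BP_i\rangle$ and $Y_{ij}=\langle P_j,\mathbf 1_BN_i\rangle$. Then $|\langle z,\mathbf 1_BNv\rangle|\le\sum_{i,j}a_ia_j|Y_{ij}|$. By (7), (4) and the bound $\bar wP_j\lesssim m\eta$,

$$\mathbb EY_{ij}^4\lesssim\Big(\sum_{x\in B}\frac{\bar w^2P_j^2P_i}m\Big)^2+\sum_{x\in B}\frac{\bar w^4P_j^4P_i}{m^3}\lesssim(\eta G^B_{ij})^2+\eta^3G^B_{ij}.$$

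So Lemma 2 applies with $\tau_{ij}=\eta(G^B_{ij}+\eta)$. By (6),

$$\sum_{i,j}a_ia_j\tau_{ij}=\eta\big(\|\mathbf 1_BAa\|^2+\eta\|a\|_1^2\big)\lesssim\eta(t^2+\gamma^2).$$

Thus

$$|\langle z,\mathbf 1_BNv\rangle|\le\Xi\,\frac{\sqrt\eta}\gamma\,t(t+\gamma)\le\Xi\rho\,t(t+\gamma).$$

Adding the bounds from the four steps proves the lemma. □

### B.4. Completion of the proof

Since Lemma 3 holds for all candidates at once, we may take $\lambda'=\hat\lambda$ in it. Condition (1), applied at the true $\lambda$, gives

$$2t^2-\Xi\rho\,t(t+\gamma)\le\frac1m\le\gamma^2\rho^2 .$$

If $\Xi\rho\le1$, then $t^2\le\Xi\gamma\rho\,t+\gamma^2\rho^2$, so $t\le(1+\Xi)\gamma\rho$. By (6), $\|\hat\lambda-\lambda\|_1\le\sqrt2(1+\Xi)\rho$.

If $\Xi\rho>1$, then $\|\hat\lambda-\lambda\|_1\le2\le2\Xi\rho$.

In both cases $\|\hat\lambda-\lambda\|_1\le2(1+\Xi)\rho$. Since $\mathbb E\Xi^2\lesssim1$, we conclude that $\mathbb E\|\hat\lambda-\lambda\|_1^2\lesssim\rho^2$. □
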